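\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\abs}[2]{\langle #1\rangle #2}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\AND}{\mathrel{\&}}
\newcommand{\aeq}{=_\alpha}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\FN}{\mathit{FN}}
\newcommand{\FL}{\mathit{FL}}
\newcommand{\Crit}{\mathit{Crit}}
\newcommand{\Vis}{\mathit{Vis}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\TEXP}{\textsf{2EXPTIME}}

\title{Ground reducibility in non-permutative\\ nominal abstract syntax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
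\maketitle

\begin{abstract}
\noindent
A term is \emph{ground reducible} if each of its ground instances contains a
redex. For first-order rewriting this property is known to be \EXP-complete.
In this paper we settle the corresponding problem for syntax with binders.
Left-hand sides have data sort and are described by arbitrary conjunctions of
equality and freshness constraints in Lakin's non-permutative nominal abstract
syntax, so they may repeat variables, alias bound names and carry freshness
conditions. We prove that ground reducibility over a finite nominal signature,
given as part of the input, is decidable and \TEXP-complete, whether one
considers all instances or only the closed ones. For any fixed number of name
sorts it is \EXP-complete. It follows that ground reducibility of a
higher-order pattern of base type, with respect to a simply typed pattern
rewrite system, is \TEXP-complete, with no restriction on order or linearity.
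If left-hand sides may also require a name to occur free, the problem is
undecidable with two name sorts. The decision procedure rests on showing that
comparisons between subterms with many free names can be ignored.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the first things to ask of a definition by cases is whether its cases
are exhaustive. In term rewriting this question is called \emph{ground
reducibility}: does every ground instance of a given term contain a redex? It
is the test behind sufficient completeness of algebraic specifications and
behind automated induction by consistency \cite{JK89}. For first-order terms it
was proved decidable by Plaisted \cite{Pla85} and by Kapur, Narendran and Zhang
\cite{KNZ87}, and \EXP-complete by Comon and Jacquemard \cite{CJ03}. The
difficulty in these theorems comes from left-hand sides which repeat a
variable, since the irreducible terms need not then form a regular language.

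The syntax of programming languages and logics also involves binders.
\emph{Nominal abstract syntax} \cite{GP02} describes them using names,
abstraction and freshness. In Lakin's \emph{non-permutative} variant (NPNAS)
every name in a schematic term is a variable, and two such variables may denote
the same name, even in binding position \cite{Lak11}. Lakin decides
satisfiability of NPNAS constraints, and proposes rewriting over these terms as
a subject for further work \cite[Section~7]{Lak11}. His constraint language is
a good setting for ground reducibility, because it can express the left-hand
sides of both nominal rewriting \cite{FG07} and higher-order pattern rewriting
\cite{MN98}.

Three left-hand sides over the $\lambda$-calculus illustrate what is at stake.
\[
  \kw{app}(\kw{lam}\abs{x}{y},\,y')
  \qquad\qquad
  \kw{lam}\abs{x}{y}\ \text{ if } x\fresh y
  \qquad\qquad
  \kw{app}(\kw{lam}\abs{x}{y},\,\kw{lam}\abs{x'}{y})
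\]
The first is the $\beta$-redex. Every \emph{closed} application contains one,
which is the simplest example of a progress theorem, although an open
application need not. The terms which avoid the second are the
$\lambda I$-terms. In such a term a chain of $i$ abstractions must be followed
by at least $i$ variable occurrences, so even a linear rule is able to count.
The third compares two subterms up to a renaming which is chosen during
matching. An irreducible term may have to keep such subterms apart by its
choice of names alone, and in a closed term it can only use names which are
bound higher up.

These features obstruct the first-order proofs, which shorten an irreducible
term by cutting out a piece. With binders, the cut may remove an occurrence
that a binder needs, or a binder that an occurrence needs, and renaming to
correct this may create new equalities. There are algorithms for disunification
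and pattern complement with binders \cite{Lug95,MP03,AFNV21}, but they address
matching at the root of a term, whereas irreducibility constrains every
subterm. To our knowledge, it was not known whether ground reducibility is
decidable for nominal or higher-order rewriting.

\subsection{Contributions}

We determine the complexity of ground reducibility for NPNAS, with the
signature as part of the input and with left-hand sides of data sort. We prove:
\begin{itemize}
\item that the problem is decidable and \TEXP-complete, both for arbitrary
  instances and for closed instances (Theorem~\ref{thm:main});
\item that it is \EXP-complete for every fixed number of name sorts, so that
  for languages such as the untyped $\lambda$-calculus it is no harder than the
  first-order problem (Theorem~\ref{thm:main});
\item that ground reducibility of a higher-order pattern of base type with
  respect to a simply typed pattern rewrite system is \TEXP-complete
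  (Theorem~\ref{thm:hrs}); and
\item that allowing negated freshness constraints in left-hand sides makes the
  problem undecidable with two name sorts (Theorem~\ref{thm:undec}).
\end{itemize}
The main idea is to separate the two difficulties seen above. Call a term
\emph{wide} if one of its subterms has more than a certain polynomial number of
free names. We show that a match which depends on comparing wide subterms can
always be destroyed by permuting names, without creating any other match. Thus
only narrow terms need to be compared, and these have canonical first-order
codes. Of a wide term we need to remember only a few names and a count of the
others.

Section~\ref{sec:background} recalls the necessary background.
Section~\ref{sec:patterns} defines the problem and reduces it to the avoidance
of local tests. In Section~\ref{sec:repair} we dispose of comparisons between
wide terms. Section~\ref{sec:tiling} gives a decision procedure for a
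first-order problem with disequalities and counters, and
Section~\ref{sec:encoding} encodes our problem in it. Lower bounds and
applications are in Section~\ref{sec:lower}. Section~\ref{sec:related} covers
related and future work, and Section~\ref{sec:conc} concludes.

\section{Background}
\label{sec:background}

This section fixes notation. We refer the reader to \cite{GP02,UPG04} for
nominal abstract syntax and to \cite{Lak11} for NPNAS.

\subsection{Nominal abstract syntax}

\begin{defi}[Signatures and ground trees]
A \emph{nominal signature} $\Sigma$ has finitely many name sorts $N$, data
sorts $D$ and constructors $K:T\to D$. Each name sort has a countably infinite
set of names $a,b,\ldots$. Types and ground trees are generated by
\[
  T ::= N \mid D \mid [N]T \mid T_1*\cdots*T_r
  \qquad\qquad
  g ::= a \mid K\,g \mid \abs{a}{g} \mid (g_1,\ldots,g_r),
\]
where $r\ge0$, and trees are typed in the evident way. Throughout, $d$ is the
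number of name sorts.
\end{defi}

We identify the nodes of a tree with their positions, which are words over the
positive integers, and write $g|_v$ for the subtree at $v$. Two nodes are
\emph{incomparable} if neither is a prefix of the other. The \emph{symbol} at a
node is a name, a constructor, a tuple former or a binder $\abs{a}{}$. In
particular an abstraction has just one child. The \emph{shape} of a tree is
obtained by erasing the names from its symbols.

We write $\FN(g)$ for the set of free names of $g$, and $a\fresh g$ if
$a\notin\FN(g)$. The list $\FL(g)$ enumerates $\FN(g)$ in order of first free
occurrence from the left. A tree is \emph{closed} if it has no free names. It
is \emph{clean} if its binders are distinct from each other and from its free
names. We have $g\aeq h$ if $g$ and $h$ have the same shape and corresponding
name leaves are either bound at the same position or free and equal. Every tree
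is $\alpha$-equivalent to a clean one, and subtrees of clean trees are clean.

Permutations of names are finite and preserve sorts, and they act on all the
names in a tree. We use two standard facts:
\begin{align}
  \abs{a}{g}\aeq\abs{b}{h} &\iff
    g\aeq(a\;b)\cdot h \text{ and } (a=b \text{ or } a\fresh h),
    \label{eq:abs}\\
  \pi\cdot g\aeq\pi'\cdot g &\iff \pi\text{ and }\pi'\text{ agree on }\FN(g).
    \label{eq:supp}
\end{align}
Say that $g$ and $h$ are \emph{similar} if $\pi\cdot g\aeq h$ for some $\pi$.
Corresponding subtrees of similar trees are similar. By \eqref{eq:supp}, if $g$
and $h$ are similar then
\begin{equation}
  \pi\cdot g\aeq h \iff \pi\cdot\FL(g)=\FL(h). \label{eq:list}
\end{equation}

\subsection{Non-permutative constraints}

NPNAS terms and atomic constraints are the well-typed expressions
\[
  t ::= x \mid K\,t \mid \abs{x}{t} \mid (t_1,\ldots,t_r)
  \qquad\qquad
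  c ::= t=t' \mid x\fresh t,
\]
where binders and the left-hand side of $\#$ are \emph{name variables}, that
is, variables of name sort. A constraint problem $\exists\Delta(\bar c)$
consists of a typing $\Delta$ of variables and a finite conjunction $\bar c$ of
atomic constraints. A valuation $V$ assigns an $\alpha$-equivalence class of
trees to each variable. Instantiation may capture names, and distinct variables
may receive the same name. The set of solutions of a problem is closed under
permutations, a property known as \emph{equivariance}.

Distinct name constants can be imitated by variables which are fresh for each
other. Moreover, by \eqref{eq:abs}, the constraint
\begin{equation}
  \abs{x}{\abs{x'}{y}}=\abs{x'}{\abs{x}{y'}} \label{eq:swap}
\end{equation}
says that $V(y)$ results from $V(y')$ by swapping the names $V(x)$ and $V(x')$.
This is Lakin's swapping constraint \cite[Section~6.1]{Lak11}. A chain of such
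constraints expresses the action of any given permutation.

\section{Syntax and semantics of patterns}
\label{sec:patterns}

\begin{defi}[Patterns]
A \emph{pattern} $P$ is a constraint problem together with a distinguished
variable $z$ of data sort, its \emph{root}. We write $\den{P}$ for the set of
trees whose $\alpha$-equivalence class is $V(z)$ for some solution $V$.
\end{defi}

A rewrite rule with left-hand side $t$ and side-condition $\bar c$ has the
pattern $z=t\AND\bar c$. Right-hand sides play no part in reducibility, so we
omit them.

\begin{defi}[Ground reducibility]
Let $\mathcal R$ be a finite set of patterns. A tree is \emph{reducible} if one
of its subtrees lies in $\den{P}$ for some $P\in\mathcal R$. A pattern $Q$ is
\emph{ground reducible} if every tree in $\den{Q}$ is reducible, and
\emph{closed reducible} if every closed tree in $\den{Q}$ is reducible.
\end{defi}

By equivariance, similar trees are either both reducible or both irreducible.

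\begin{thm}[Complexity of ground reducibility]
\label{thm:main}
Given $\Sigma$, $\mathcal R$ and $Q$ of total size $n$, with $d$ name sorts,
ground reducibility and closed reducibility of $Q$ can be decided in
deterministic time $2^{n^{O(1)}\cdot d!}$. Both problems are \TEXP-complete,
and both are \EXP-complete for each fixed $d$.
\end{thm}

The upper bound is completed in Section~\ref{sec:encoding} and the lower bounds
in Section~\ref{sec:lower}. We begin by putting patterns into a more explicit
form.

\subsection{Solved forms}

\begin{defi}[Solved forms]
A \emph{solved form} $S$ has a finite set $A$ of names and a finite set of
typed variables, including a root $z$. Each variable has at most one
\emph{definition}, of the form
\[
  x=a,\qquad x=K(\pi\cdot y),\qquad x=\abs{a}{\pi\cdot y}
  \qquad\text{or}\qquad x=(\pi_1\cdot y_1,\ldots,\pi_r\cdot y_r).
\]
There may also be constraints $a\fresh y$ on undefined variables $y$. All names
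which are mentioned or moved belong to $A$. The \emph{graph} of $S$ has an edge
$(x,i)$ from $x$ to its $i$th argument. It must be acyclic, and every variable
must be reachable from $z$. We define $\den{S}$ as for patterns.
\end{defi}

\begin{lem}[Computing solved forms]
\label{lem:solved}
From a pattern $P$ one can compute, in exponential time, a set of solved forms
$S$ of polynomial size, all with the same graph, such that $\den{P}$ is the
union of the sets $\sigma\cdot\den{S}$ over all $S$ and all permutations
$\sigma$.
\end{lem}
\begin{proof}
If some variable has an uninhabited type, which can be checked in polynomial
time, then $\den{P}$ is empty. Otherwise introduce a variable for every
subterm. Up to permutation there are exponentially many assignments of names to
the name variables. Fix one, and let $A$ be its range. Define each name
variable to be its name, and substitute that name in binders and on the left of
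$\#$. We are left with definitions, freshness constraints and equations
$x=\pi\cdot y$, to which we apply nominal unification \cite{UPG04} in the
following form.
\begin{itemize}
\item Replace $x=\pi\cdot x$ by $a\fresh x$ for each $a$ moved by $\pi$. This
  is justified by \eqref{eq:supp}.
\item Use $x=\pi\cdot y$, with $x\ne y$, to eliminate one of its variables
  other than $z$. Push permutations inwards to restore the form of the
  constraints.
\item Given two definitions of one variable, fail if they have different
  constructors or are different names. Otherwise drop one of them and equate
  corresponding arguments, using \eqref{eq:abs} for abstractions.
\end{itemize}
The last rule removes a definition and adds one equation per argument, and the
others remove an equation. So there are polynomially many steps. Permutations
are stored as tables on $A$. Fail if the final graph has a cycle. Otherwise
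push freshness constraints down through the definitions, failing on $a\fresh
a$. Finally, delete the variables which are unreachable from $z$. This does not
change the possible values of $z$, since we may give the undefined ones values
in which no name of $A$ is free and compute the others.

If the rules are selected without looking at names or permutations, all
assignments which do not fail produce the same graph.
\end{proof}

\subsection{Eliminating the query}

The \emph{avoidance problem} asks, given $\Sigma$, $\mathcal R$ and a data sort
$D$, whether there is a closed irreducible tree of sort $D$.

\begin{lem}[Reduction to avoidance]
\label{lem:query}
For each of the two problems in Theorem~\ref{thm:main} one can compute, in
exponential time, a set of instances of the avoidance problem such that the
answer is negative iff one of these instances is positive. Each instance has
polynomial size and the same name sorts as $\Sigma$.
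\end{lem}
\begin{proof}
We build an instance for each solved form $S$ of $Q$. By equivariance it
suffices to look for an irreducible tree in $\den{S}$. For closed reducibility,
first add $a\fresh z$ for all $a\in A$ and push these constraints down,
discarding $S$ on failure.

Let $y_1,\ldots,y_j$ be the undefined variables, and let $\bar a_i$ list the
names $a\in A$ for which $a\fresh y_i$ is not a constraint. Add a new data sort
$D$ and a constructor $\kw{top}$ into $D$ whose argument type is such that each
solution $V$ of $S$ gives a tree
\[
  h_V=\kw{top}(\abs{\bar a_1}{V(y_1)},\ldots,\abs{\bar a_j}{V(y_j)}).
\]
Up to $\alpha$-equivalence, the trees $h_V$ are exactly the trees with root
$\kw{top}$ in which no name of $A$ is free. A name outside $A$ is free in $h_V$
iff it is free in $V(z)$. So in the case of closed reducibility, $h_V$ is
closed iff $V(z)$ is closed.

Take a name variable $x_a$ for each $a\in A$. Let $\hat S$ express the
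definitions of $S$ in NPNAS, with $x_a$ in place of $a$ and with
\eqref{eq:swap} for the permutations. For every defined variable $x$ and every
$P\in\mathcal R$ whose root $z_P$ has the sort of $x$, add to $\mathcal R$ a
pattern with a new root $z'$ and the constraints
\[
  z'=\kw{top}(\abs{\bar x_1}{y_1},\ldots,\abs{\bar x_j}{y_j}),\qquad
  x_a\fresh x_b\ \ (a\ne b),\qquad x_a\fresh z',\qquad \hat S,\qquad x=z_P,
\]
together with those of $P$, renamed apart. Here $\bar x_i$ is the list of
variables for $\bar a_i$. By equivariance, $h_V$ lies in this pattern iff
$V(x)$ lies in $\den{P}$.

Up to similarity, the subtrees of $V(z)$ are the values of the defined
variables and the subtrees of the $V(y_i)$. The proper subtrees of $h_V$ of
data sort are, up to similarity, those of data sort within the $V(y_i)$. Hence
$V(z)$ is irreducible for the old patterns iff $h_V$ is irreducible for the
enlarged set. This settles closed reducibility. For ground reducibility we also
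add constructors $\kw{new}_N:[N]D\to D$. They are matched by no pattern, and
they allow any tree $h_V$ to be closed.
\end{proof}

\subsection{Local tests}

\begin{defi}[Windows and tests]
A \emph{window} is a finite set $W$ of positions which is closed under prefixes
and suffixes and contains $\eps,1,\ldots,r$, where $r\ge1$ bounds the number of
children of a node. The \emph{window of a node} $w$ consists of the nodes $wp$
with $p\in W$. A \emph{test} is a finite set of conditions on a tree $g$, of
the following kinds, with $p,p'\in W$:
\begin{itemize}
\item a \emph{symbol condition}, which specifies the symbol at $p$, including
  its name;
\item a \emph{freshness condition} $a\fresh g|_p$;
\item an \emph{equation} $\pi\cdot g|_p\aeq g|_{p'}$, where $p$ and $p'$ are
  incomparable.
\end{itemize}
A tree \emph{passes} the test if all these positions exist and all the
conditions hold. The \emph{names} of a test are those which it mentions or
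which its permutations move.
\end{defi}

Permutations act on tests, by conjugation in the case of equations, and $g$
passes $\tau$ iff $\sigma\cdot g$ passes $\sigma\cdot\tau$.

\begin{lem}[Patterns are local]
\label{lem:tests}
From $\Sigma$ and $\mathcal R$ one can compute, in exponential time, a window
$W$ of polynomial size $m$, a polynomially bounded $k\ge1$, and a set of tests
with at most $k$ names each, with the following property. A tree lies in
$\den{P}$ for some $P\in\mathcal R$ iff it passes a permuted copy of one of the
tests.
\end{lem}
\begin{proof}
For each $P$, choose a spanning tree, rooted at $z$, of the common graph of its
solved forms, and let $p_x$ be the position of $x$ in it. Let $W$ be the least
window containing all $p_x$ and all $p_xi$ for edges $(x,i)$. It has polynomial
size.

Fix a solved form $S$. For each variable $x$ defined by an abstraction, choose
a name $b_x$ of the sort bound there. Up to permutations which fix $A$ there
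are exponentially many choices, and $\den{S}$ is invariant under such
permutations. We give a test which says that $g\in\den{S}$ and that $g$ has the
binder $b_x$ at each such $p_x$.

Working down the spanning tree, we define permutations $\sigma_x$ such that the
only possible value of $x$ is $\sigma_x\cdot g|_{p_x}$. Put
$\sigma_z=\mathit{id}$. A definition of $x$ then amounts to a symbol condition
at $p_x$ and a requirement $V(y_i)=\rho_i\cdot g|_{p_xi}$ for each argument
$y_i$. For constructors and tuples, $\rho_i=\pi_i^{-1}\sigma_x$. For
$x=\abs{a}{\pi\cdot y}$, put $b=\sigma_x(b_x)$. By \eqref{eq:abs} we have
$\rho_1=\pi^{-1}(a\;b)\sigma_x$, and if $a\ne b$ we also need the condition
$\sigma_x^{-1}(a)\fresh g|_{p_x1}$.

If $(x,i)$ is an edge of the spanning tree, put $\sigma_{y_i}=\rho_i$.
Otherwise add the equation
$\sigma_{y_i}^{-1}\rho_i\cdot g|_{p_xi}\aeq g|_{p_{y_i}}$. Its positions are
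incomparable: $p_xi$ is not in the spanning tree, and $p_{y_i}$ is not a prefix
of $p_x$ because the graph is acyclic. A constraint $a\fresh y$ becomes
$\sigma_y^{-1}(a)\fresh g|_{p_y}$. If $z$ is undefined, we enforce its sort by
also choosing a constructor for the root symbol. The resulting test has only
the names in $A$ and the names $b_x$.
\end{proof}

From now on we fix an instance of the avoidance problem, and $W$, $m$ and $k$
as in Lemma~\ref{lem:tests}. The word ``test'' will mean a permuted copy of one
of the computed tests. A \emph{match} at a node $w$ of $g$ is a test passed by
$g|_w$. Thus $g$ is irreducible iff it has no matches.

We shall twice need to discard irrelevant names from a test. Given a test
$\tau$ and a finite set $C$ of names, let $\tau^C$ be a permuted copy in which
the names in $C$ are kept and the other names of $\tau$ are replaced by names
which occur in none of the trees under discussion. If the permutation $\pi$ of
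$\tau$ becomes $\pi^C$ in $\tau^C$, then for names $a$ occurring in those trees
\begin{equation}
  \pi^C(a)=\pi(a)\ \text{ if } a,\pi(a)\in C,
  \qquad\qquad
  \pi^C(a)=a\ \text{ if } a\notin C. \label{eq:prune}
\end{equation}

\section{Eliminating wide comparisons}
\label{sec:repair}

In this section we show that equations between subtrees with many free names
are never an obstacle to irreducibility. The threshold is the polynomially
bounded number
\[
  M=(d+1)\bigl(m(m+km^2)+mk+2m^3(k+1)+1\bigr).
\]

\begin{defi}[Narrow and wide]
A tree is \emph{narrow} if each of its subtrees has fewer than $M$ free names,
and \emph{wide} otherwise. We use the same words for the nodes at which such
subtrees are rooted. A \emph{frontier} node is a wide node whose children are
all narrow. A match is \emph{narrow} if all its equations compare narrow
subtrees.
\end{defi}

Similar trees are both narrow or both wide. Frontier nodes are pairwise
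incomparable and have at least $M$ free names, and every wide node has a
frontier node at or below it.

\begin{thm}[Repair]
\label{thm:repair}
If a closed clean tree $g$ has no narrow matches, then some closed clean tree
$g'$ of the same shape has no matches at all.
\end{thm}
\begin{proof}
Call two trees \emph{close} if they are similar and their lists of free names
differ in at most $k$ places. The two subtrees in any equation of a match are
close. We shall permute some free names of each frontier subtree so as to
separate close subtrees, while leaving alone the names on which other tests
depend.

\medskip\noindent\textbf{Choosing the names to move.}
For a node $w$, let $\Crit(w)$ contain the names in the symbols of its window.
Let it also contain, for each pair of close subtrees rooted in its window, the
entries at which their lists differ. Then $|\Crit(w)|\le m+km^2$.

Let $u$ be a frontier node. A \emph{watcher} of $u$ is a node whose window
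contains $u$, so there are at most $m$ watchers. Start with a set $Z_u$ of at
least $M/d$ free names of $g|_u$, all of one sort, and remove the names in
$\Crit(w)$ for every watcher $w$. Then, as long as some $q\in W$ satisfies
$1\le|Z_u\cap\FN(g|_{uq})|\le k$, remove these names too. Each $q$ is used at
most once. By the choice of $M$, we finish with
\[
  |Z_u|>2m^3(k+1),
\]
and each $\FN(g|_{uq})$ with $q\in W$ contains either no name of $Z_u$ or more
than $k$.

Fix a cycle of length $|Z_u|$ on $Z_u$. We shall choose a power $\theta_u$ of
this cycle for each $u$, and obtain $g'$ by replacing every $g|_u$ with
$\theta_u\cdot g|_u$. Since $g$ is clean, this changes no binder. It changes
the set of free names only at nodes strictly below the frontier, and it never
changes their number. Hence $g'$ is closed and clean, and has the same wide
nodes as $g$.

\medskip\noindent\textbf{Separating subtrees.}
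Call a node \emph{mobile} if it is wide, or if it has the form $uq$, where $u$
is a frontier node, $q\in W$ and $\FN(g|_{uq})$ meets $Z_u$. Let $v$ and $v'$
be incomparable nodes in the window of a node $w$, with $v$ to the left of
$v'$. Call this pair \emph{exposed} if at least one of its nodes is mobile and
they do not lie below the same frontier node. Note that if they do not lie
below the same frontier node, and one of them is at or below a frontier node
$u$, then $w$ is a watcher of $u$ and that node has the form $uq$ with $q\in
W$. In particular, if that node is not mobile then its subtree is the same in
$g$ and $g'$.

We claim that the $\theta_u$ can be chosen so that no exposed pair is close in
$g'$. A narrow tree is not similar to a wide one. We assign each remaining
exposed pair to a frontier node $u$, as follows.
\begin{enumerate}
\item[(i)] If both nodes are narrow and $v'$ is mobile, $u$ is the frontier
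  node above $v'$.
\item[(ii)] If both are narrow and $v'$ is not mobile, $u$ is the frontier node
  above $v$.
\item[(iii)] If both are wide, $u$ is the leftmost frontier node at or below
  $v'$.
\end{enumerate}
In cases (i) and (ii), $w$ is a watcher of $u$, so these cases assign at most
$m^3$ pairs to $u$. In case (iii), consider the lowest ancestor of $u$ which
has a wide child to the left of the path to $u$. This node depends only on $u$.
It is strictly above $v'$, by the choice of $u$, and it is at or below the
lowest common ancestor of $v$ and $v'$. So it lies in the window of $w$. This
leaves at most $m$ possibilities for $w$, and at most $m^3$ further pairs.

Now choose the $\theta_u$ from left to right, and consider a pair assigned to
$u$. When $u$ is reached, one subtree of the pair is already determined in
$g'$: that at $v'$ in case (ii), and that at $v$ otherwise. If the two subtrees
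have different shapes, there is nothing to do. Otherwise, select $k+1$ leaves
of the other subtree which lie below $u$ and carry distinct names
$a_0,\ldots,a_k\in Z_u$ in $g$. For each $i$, look at the corresponding leaf of
the determined subtree. If it is free in that subtree, let $b_i$ be its name.
If it is bound there, let $b_i$ be the binder at the corresponding position of
the other subtree.

Suppose that the pair is close in $g'$. Then $\theta_u(a_i)=b_i$ whenever the
leaf is bound. When it is free, $\theta_u(a_i)$ and $b_i$ occupy the same place
in the two lists, and different $i$ give different places. Hence
$\theta_u(a_i)=b_i$ for at least one $i$. Each such equation holds for at most
one power of the cycle. Altogether the pairs assigned to $u$ exclude at most
$2m^3(k+1)$ of the $|Z_u|$ powers, which proves the claim.

\medskip\noindent\textbf{No match remains.}
Suppose that $g'|_w$ passes a test $\tau$. If $w$ is narrow or on the frontier,
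then $g'|_w=\theta\cdot g|_w$ for some permutation $\theta$, so $g|_w$ passes
$\theta^{-1}\cdot\tau$. Equations compare proper subtrees, so this is a narrow
match in $g$, a contradiction.

Otherwise $w$ is strictly above the frontier. Put $C=\Crit(w)$. We show that
$\tau^C$ is a narrow match of $g$ at $w$. If a node in the window of $w$ is at
or below a frontier node $u$, then $w$ is a watcher of $u$ and so $\theta_u$
fixes $C$ pointwise. Consequently every node in the window has the same symbol
in $g$ and $g'$, and the same free names from $C$. So $g|_w$ satisfies the
symbol and freshness conditions of $\tau^C$.

Consider an equation $\pi\cdot g'|_v\aeq g'|_{v'}$ of $\tau$. These subtrees
are close, so the pair is not exposed. Either both nodes are below one frontier
node, or neither is mobile. In both cases they are narrow, and there is a
single permutation $\theta$, fixing $C$ pointwise, such that
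$g'|_v=\theta\cdot g|_v$ and $g'|_{v'}=\theta\cdot g|_{v'}$. Thus $g|_v$ and
$g|_{v'}$ are close. Let $a$ and $b$ be corresponding entries of their lists,
so that $\pi\theta(a)=\theta(b)$. If $a,b\in C$ then $\pi(a)=b$, and
$\pi^C(a)=b$ by \eqref{eq:prune}. If not, then $a=b\notin C$ by the definition
of $\Crit(w)$, and again $\pi^C(a)=b$. By \eqref{eq:list}, the equation of
$\tau^C$ holds in $g$. This is the required contradiction.
\end{proof}

\section{A decision procedure for tilings with counters}
\label{sec:tiling}

We now study the first-order problem to which avoidance will be reduced. There
are no names in this section. Trees $s,t$ are over a finite ranked alphabet
$\Gamma$, and $W$ is any window of size $m$ for such trees. We write $t[s]_v$
for the result of replacing $t|_v$ by $s$.

\begin{defi}[Tiling systems]
The \emph{view} of $t$ is the pair $(\lambda,E)$, where $\lambda$ gives the
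letters of $t$ at those positions of $W$ which exist in $t$, and $E$ is the set
of pairs of incomparable such positions at which $t$ has different subtrees. A
\emph{tiling system} consists of
\begin{itemize}
\item a set of \emph{allowed} pairs $(\lambda,E)$, closed under enlarging $E$;
\item a \emph{weight} in $\{-c,\ldots,c\}^d$ for each letter, where $c\ge1$;
  and
\item a set of \emph{root letters}.
\end{itemize}
The weight of a tree is the sum of the weights of its letters. A tree is
\emph{well tiled} if all its subtrees have allowed views. It is \emph{legal}
if, in addition, all its subtrees have weight in $\mathbb N^d$. It is
\emph{accepted} if it is legal and begins with a root letter.
\end{defi}

\begin{thm}[Emptiness]
\label{thm:tiling}
Whether a tiling system accepts some tree can be decided in deterministic time
$(|\Gamma|+c)^{(m+d)^{O(1)}\cdot d!}$.
\end{thm}

The proof combines two known methods. Disequalities are handled by keeping many
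alternatives for a subtree, as in \cite{CJ03}. Counters are handled by
Rackoff's induction \cite{Rac78}, applied to one path of a tree as in
\cite{DJLL13}. To combine them, we shorten the path above a node while
suspending the disequalities which involve that path, and restore these
afterwards by a single replacement.

\subsection{Replacing subtrees}

To suspend disequalities we use a \emph{marked} tree, in which exactly one node
carries a mark. The mark is ignored when reading letters and weights, but
counts when subtrees are compared. Marking a node can only enlarge the sets
$E$, so it keeps a tree well tiled. For any tree $s$, put
\[
  A(s)=\{(p,s|_p)\mid p\in W\},
\]
where $s|_p=\bot$ if the position does not exist. This set has exactly $m$
elements.

\begin{lem}[Replacement]
\label{lem:replace}
Let $t$ be well tiled, and possibly marked, and let $v$ be a node of depth $h$.
There is a set $B$, disjoint from $A(t|_v)$ and of size at most $m^2h$, such
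that $t[s]_v$ is well tiled whenever $s$ is well tiled, has the same view as
$t|_v$, and satisfies $A(s)\cap B=\emptyset$. If $t|_v$ contains the mark and
we only consider marked $s$, we may take $|B|\le m^3$.
\end{lem}
\begin{proof}
We need only check the views of proper ancestors $w$ of $v$. Their components
$\lambda$ do not change, because $W$ is closed under suffixes. Take two
incomparable nodes $u,u'$ in the window of $w$ with $t|_u\ne t|_{u'}$. If both
are incomparable with $v$, or both are below $v$, their subtrees remain
different. Otherwise exactly one of them, say $u$, is comparable with $v$.

If $u=vq$, put $(q,t|_{u'})$ into $B$. If $u$ is a proper ancestor of $v$,
there is at most one tree $s_0$ such that $t[s_0]_v$ has equal subtrees at $u$
and $u'$, and we put $(\eps,s_0)$ into $B$. Neither pair lies in $A(t|_v)$, and
each $w$ contributes at most $m^2$ pairs. Pairs of the first kind come only
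from the at most $m$ nodes whose windows contain $v$. Pairs of the second kind
are not needed in the marked case, since the mark separates the two subtrees.
\end{proof}

The next lemma is a standard form of the sunflower argument \cite{ER60,FK15}.

\begin{lem}[Selection]
\label{lem:select}
Let $b\ge1$, and go through a sequence of $m$-element sets. Discard a set $A$
if some $J\subseteq A$ is contained in $(b+1)^{m-|J|}$ of the sets already
kept, and keep $A$ otherwise. Then at most $(b+1)^m$ sets are kept. If $A$ is
discarded on account of $J$, then for every set $B$ of size at most $b$ which
is disjoint from $J$, some earlier kept set contains $J$ and is disjoint from
$B$.
\end{lem}
\begin{proof}
At all times each $J$ with $|J|\le m$ is contained in at most $(b+1)^{m-|J|}$
kept sets. Taking $J=\emptyset$ gives the first assertion. The second is
immediate if $|J|=m$. Otherwise each element of $B$ lies in at most
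$(b+1)^{m-|J|-1}$ of the kept sets containing $J$, so one of these avoids $B$.
\end{proof}

\subsection{Bounding the height}

There are at most $\nu=(|\Gamma|+1)^m2^{m^2}$ views. Put
\[
  G=\nu(m^3+1)^m,\qquad \ell_0=G,\qquad
  \ell_i=G(c\ell_{i-1})^i+\ell_{i-1},\qquad \ell=\ell_d.
\]
Since $c\ell_i\le(c\ell_{i-1})^{i+2}$, we have $\ell\le(cG)^{(d+2)!}$.

The \emph{spine} of a marked tree is the path from the root to the mark. A
\emph{contraction} of a well-tiled marked tree replaces the subtree at a spine
node by the subtree at a lower spine node with the same view, provided that the
result is well tiled. It preserves the letter at the root.

\emph{Among any $G+1$ spine nodes, some two admit a contraction.} Indeed, more
than $(m^3+1)^m$ of them have the same view. Apply Lemma~\ref{lem:select} with
$b=m^3$ to their sets $A(t|_v)$, from the bottom upwards. Some node $v$ is
discarded. A lower node then avoids the set $B$ given for $v$ by the marked
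case of Lemma~\ref{lem:replace}.

\begin{lem}[Shortening the spine]
\label{lem:short}
Let $t$ be a well-tiled marked tree in which all subtrees rooted off the spine
have weight in $\mathbb N^d$. Let $v$ be a spine node and
$I\subseteq\{1,\ldots,d\}$. Suppose that the subtrees at $v$ and its ancestors
have nonnegative weight in the coordinates in $I$. Then contractions among $v$
and its ancestors lead to a tree which satisfies the same hypotheses and in
which $v$ has depth at most $\ell_{|I|}$.
\end{lem}
\begin{proof}
By induction on $i=|I|$. Among $v$ and its ancestors, perform contractions
between nodes whose weights agree on $I$ for as long as possible. These do not
alter the weights on $I$ of the remaining nodes. Afterwards each vector in
$\mathbb N^I$ occurs at most $G$ times on the path from $v$ to the root. This
settles the case $i=0$.

Let $i>0$. At most $G(c\ell_{i-1})^i$ nodes of that path have weight less than
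$c\ell_{i-1}$ in every coordinate in $I$. If there are no other nodes, we are
done. Otherwise let $v'$ be the lowest other node, and let $e\in I$ be a
coordinate in which its weight is at least $c\ell_{i-1}$. Apply the induction
hypothesis to $v'$ and $I\setminus\{e\}$. This leaves the subtree at $v'$
unchanged and reduces its depth to at most $\ell_{i-1}$, so $v$ has depth at
most $\ell_i$. A step up the spine lowers each coordinate by at most $c$,
because the other children have nonnegative weights. Hence coordinate $e$ is
also nonnegative above $v'$.
\end{proof}

To \emph{truncate} a weight at $j$ is to replace each coordinate by its minimum
with $j$. The last argument shows that, if all weights in a tree are
nonnegative, they stay so when a subtree at depth at most $h$ is replaced by a
legal tree with the same weight truncated at $ch$. Indeed, each coordinate is
either unchanged or at least $ch$.

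\begin{lem}[Height bound]
\label{lem:height}
An accepted tree with the fewest nodes has height at most
$H=\nu(c\ell+1)^d(m^2\ell+1)^m$.
\end{lem}
\begin{proof}
Suppose that such a tree $t$ has a path with more than $H$ nodes. More than
$(m^2\ell+1)^m$ of them have the same view and the same weight truncated at
$c\ell$. Apply Lemma~\ref{lem:select} with $b=m^2\ell$ to their sets
$A(t|_v)$, from the bottom upwards. Some node $v$ is discarded, on account of a
set $J$. Since $J$ is also contained in the set of a proper descendant of $v$,
it contains no pair with first component $\eps$.

Mark $v$ and apply Lemma~\ref{lem:short} with $I=\{1,\ldots,d\}$. We obtain a
legal marked tree $t'$, no larger than $t$, in which $v$ has depth at most
$\ell$. Let $B$ be the set given for $t'$ and $v$ by the first part of
Lemma~\ref{lem:replace}. It has at most $m^2\ell$ elements and is disjoint from
$A(t'|_v)$. The mark affects only the pair at $\eps$, so $J\subseteq A(t'|_v)$
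and $B$ is disjoint from $J$.

Therefore some kept node $u$, strictly below $v$, has $A(t|_u)\cap
B=\emptyset$. The unmarked tree $t'[t|_u]_v$ is well tiled. Its weights are
nonnegative, by the observation on truncation, and it has the same root letter
as $t$. So it is accepted and smaller than $t$, a contradiction.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tiling}]
We compute sets $F_0,\ldots,F_H$ of legal trees, starting from
$F_{-1}=\emptyset$. The \emph{candidates} for $F_j$ are the legal trees whose
immediate subtrees all lie in $F_{j-1}$. Group the candidates by their views
and their weights truncated at $cH$. In each group, apply
Lemma~\ref{lem:select} with $b=m^2H$ to the sets $A(s)$. The candidates which
are kept form $F_j$. We answer yes iff a member of $F_H$ begins with a root
letter.

A positive answer is clearly correct. Conversely, take an accepted tree of
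height at most $H$. For $h=H,\ldots,0$ we arrange, one node at a time, that all
subtrees at depth $h$ lie in $F_{H-h}$. When a node at depth $h$ is reached,
its subtree is a candidate for $F_{H-h}$. If this candidate was discarded,
Lemmas~\ref{lem:replace} and~\ref{lem:select} supply a kept tree in the same
group which can replace it, leaving the whole tree well tiled. By the
observation on truncation, the whole tree is still accepted. At the end it lies
in $F_H$.

Each $F_j$ has at most $f=\nu(cH+1)^d(m^2H+1)^m$ members, and there are at most
$|\Gamma|f^m$ candidates at each stage. Store trees with maximal sharing,
together with their weights. Then the running time is polynomial in
$|\Gamma|f^m$, which gives the stated bound.
\end{proof}

\section{Encoding irreducible trees}
\label{sec:encoding}

We return to the avoidance problem fixed in Section~\ref{sec:patterns}. We
shall represent a closed tree by a first-order tree of the same shape. Each
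node has \emph{registers}, which stand for some of its free names. A narrow
node has registers for all its free names. At a wide node the weight accounts
for free names without registers, which remain available to satisfy binders
higher up.

\subsection{Defining the encoding}

Put $\kappa=m^2M$. An \emph{interface} consists of a type which occurs in
$\Sigma$, a flag saying narrow or wide, and a list of at most $\kappa$
registers, numbered from $1$, each with a name sort. A wide interface also has
a \emph{scope bound} $\beta_N\in\{0,\ldots,\kappa\}$ for each name sort $N$.

\begin{defi}[Letters]
A letter consists of an interface, a symbol of that type with its name erased,
and an interface of the appropriate type for each child. If the symbol is an
abstraction, the letter has an extra register $0$ of the bound sort, which is
not part of its interface. Each child also has a \emph{link}. This is a partial
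injection from the child's registers to the letter's registers which preserves
sorts. It must be total if the child is narrow. We impose the following further
conditions.
\begin{itemize}
\item A \emph{narrow} letter has fewer than $M$ registers in its interface, and
  only narrow children. If it is a name leaf, it has one register, of the sort
  of the leaf. Otherwise, listing the images of the children's registers from
  left to right, and omitting $0$ and repetitions, must give the registers of
  its interface in order.
\item A \emph{wide} letter is not a name leaf. It has a wide child or at least
  $M$ registers in its interface. At most $\beta_N$ of these registers have
  sort $N$. The scope bound for $N$ of a wide child is at most $\beta_N+1$ if
  the letter binds a name of sort $N$, and at most $\beta_N$ otherwise.
\end{itemize}
A child's register outside the domain of its link is \emph{unlinked}. A
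register in the interface of a wide letter is an \emph{orphan} if it is in the
range of no link. Narrow letters have weight $0$. In coordinate $N$, the weight
of a wide letter is the number of unlinked registers of sort $N$ minus the
number of orphans of sort $N$. The root letters are those of type $D$ which
have no registers and, if wide, have all scope bounds $0$.
\end{defi}

A clean narrow tree $g$ has a canonical \emph{code} made of narrow letters: the
registers at $v$ stand for the entries of $\FL(g|_v)$, register $0$ stands for
the binder, and links connect equal names. This is essentially the co-de Bruijn
representation \cite{McB18}. Permutations and renaming of binders do not affect
the code. Conversely, by induction, the code and $\FL(g)$ determine $g$ up to
$\alpha$-equivalence. Hence
\begin{equation}
  \text{two clean narrow trees have the same code iff they are similar.}
  \label{eq:code}
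\end{equation}

Within a view, call a register \emph{local} if it is in the interface at $\eps$
or is the register $0$ of an abstraction. A register is \emph{traceable} if
following links upwards from it leads to a local register.

\begin{defi}[Allowed views]
A view $(\lambda,E)$ is allowed if it meets three conditions.
\begin{enumerate}
\item[(V1)] Each letter has the interface which its parent specifies for it.
\item[(V2)] All registers of its narrow letters are traceable.
\item[(V3)] No test \emph{threatens} it, in the following sense. Give the local
  registers distinct names of the right sorts, and pass these names down to the
  traceable registers. Each position $p$ then has a full symbol and a set $R_p$
  of names of traceable registers in its interface. If $p$ is narrow, these
  names form a list $L_p$. A test threatens the view if its positions exist,
  its symbol conditions hold, $a\notin R_p$ for each condition
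  $a\fresh g|_p$, and, for each equation $\pi\cdot g|_p\aeq g|_{p'}$, both
  positions are narrow, $(p,p')\notin E$ and $\pi\cdot L_p=L_{p'}$.
\end{enumerate}
\end{defi}

The choice of names in (V3) is immaterial, because tests are closed under
permutations. Enlarging $E$ cannot create a threat. So we have defined a tiling
system of dimension $d$. Letters have descriptions of polynomial length, and
the weights are bounded by $c=m\kappa$. For (V3) it suffices to try the
exponentially many ways of identifying the names of each computed test with
local or new names. Thus the system can be built in exponential time.

\subsection{Correctness of the encoding}

The \emph{scope} of a node is the set of binders at its proper ancestors.

\begin{lem}[Soundness]
\label{lem:sound}
If the tiling system accepts a tree $t$, then there is a closed clean tree of
sort $D$ with no narrow matches.
\end{lem}
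\begin{proof}
We build a tree $g$ with the shape described by $t$, giving all its binders
distinct names. For each sort, a node has no more registers in its interface
than names in its scope. This follows by induction from the root, using the
scope bounds for wide letters and the totality of links for narrow ones.

Working downwards, we assign to the interface of each node $v$ distinct names
from its scope, respecting sorts and links. Register $0$ receives the binder.
We also choose a set $X_v$ of further names from its scope, different from the
names of its registers. For each sort, the size of $X_v$ will be at most the
weight of $t|_v$. At the root there are no registers and $X_v=\emptyset$. At
and below a narrow letter all weights are $0$, and the links determine
everything.

At a wide letter $v$, let $X$ consist of $X_v$ and the names of the orphans. By
the definition of weights, for each sort,
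\[
  |X|\ \le\ \sum_{u\text{ a child of }v}
  \bigl(\text{weight of }t|_u+\text{number of unlinked registers of }u\bigr).
\]
Divide $X$ among the children within these bounds. The linked registers of a
child $u$ receive the names dictated by its link. These are distinct and lie
outside $X$. Its unlinked registers receive distinct names from its share of
$X$, for as long as names of the right sort remain. After that they receive any
names in the scope of $u$ not yet used in its interface, of which there are
enough. The rest of its share is $X_u$, which has the required properties.

Finally, each name leaf receives the name of its register. The resulting tree
$g$ is closed and clean. By induction from the leaves, the names in $X_v$ and
the names of the interface of $v$ are all free in $g|_v$. By the same
induction, if $v$ has a narrow letter then its interface lists $\FL(g|_v)$, the
tree $g|_v$ is narrow, and $t|_v$ is its code. If $v$ has a wide letter, then
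some node at or below $v$ has at least $M$ registers in its interface, so
$g|_v$ is wide.

In the view at any node $w$, distinct local registers have received distinct
names. So we may use these names in (V3). Then $R_p\subseteq\FN(g|_{wp})$, and
$L_p=\FL(g|_{wp})$ for narrow positions. By \eqref{eq:code}, a narrow match at
$w$ would threaten the view. Hence there is none.
\end{proof}

\begin{lem}[Completeness]
\label{lem:complete}
If there is a closed clean tree $g$ of sort $D$ with no matches, then the
tiling system accepts some tree.
\end{lem}
\begin{proof}
Let $\Vis(w)$ consist of the binders in the window of $w$ and the free names of
the narrow subtrees rooted in that window. It has at most $mM$ elements. Label
the narrow subtrees of $g$ by their codes. Give a wide node $v$ a register for
each free name of $g|_v$ which lies in $\Vis(w)$ for some $w$ whose window
contains $v$. There are at most $\kappa$ such names. Link registers which stand
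for the same name, with register $0$ standing for the binder. Let $\beta_N$ be
the number of names of sort $N$ in the scope of $v$, or $\kappa$ if that is
smaller. Call the resulting tree $t$.

The free names of a narrow child of $v$ lie in $\Vis(v)$. So the link of that
child is total, and a frontier node has registers for all its free names. The
conditions on scope bounds and on the root hold because $g$ is closed. Thus $t$
consists of letters, begins with a root letter, and satisfies (V1).

For each sort, the weight of $t|_v$ is at least the number of free names of
$g|_v$ which have no register at $v$. This is trivial for narrow $v$. For wide
$v$, consider a free name which has no register or whose register is an orphan.
It is free in some child, where it has no register or an unlinked one. The
inequality follows by induction and the definition of weights. In particular,
all weights are nonnegative.

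Fix a node $w$. Suppose that $a\in\Vis(w)$ is free at a node $wp$ of its
window. Then $a$ has a register at $wp$, and at every node above it until we
reach $w$ or the binder of $a$. So this register is traceable, which proves
(V2). Using the actual names in (V3), we also get
\[
  \FN(g|_{wp})\cap\Vis(w)\subseteq R_p .
\]
Suppose that a test $\tau$ threatens the view at $w$, and put $C=\Vis(w)$. The
symbol conditions of $\tau$ only mention names in $C$, so $g|_w$ satisfies
those of $\tau^C$. It satisfies the freshness conditions of $\tau^C$ by the
inclusion above. In each equation the two subtrees have the same code, so they
are similar by \eqref{eq:code}. Their lists contain only names from $C$. By
\eqref{eq:prune} and \eqref{eq:list}, the equation of $\tau^C$ holds. Thus
$\tau^C$ is a match, a contradiction. This proves (V3).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
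By Lemmas~\ref{lem:sound} and~\ref{lem:complete} and
Theorem~\ref{thm:repair}, an instance of the avoidance problem is positive iff
its tiling system accepts some tree. The parameters $m$, $c$ and
$\log|\Gamma|$ are polynomial in $n$, so Theorem~\ref{thm:tiling} decides this
in time $2^{n^{O(1)}\cdot d!}$. By Lemma~\ref{lem:query}, it suffices to solve
$2^{n^{O(1)}}$ such instances.
\end{proof}

\section{Lower bounds and applications}
\label{sec:lower}

\subsection{Hardness}

A \emph{branching vector addition system with states} has finitely many states
$q$, a leaf state $q_0$, and rules which derive configurations in which a state
is paired with a vector in $\mathbb N^d$. The configuration $(q_0,0)$ is
derivable. An increment or decrement rule derives $(q,v\pm e_i)$ from $(q',v)$,
where $e_i$ is a unit vector, provided that the result is nonnegative. A split
rule derives $(q,v'+v'')$ from $(q',v')$ and $(q'',v'')$. It is \TEXP-hard to
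decide, for a given state $q_1$, whether $(q_1,v)$ is derivable for some $v$.
This is a theorem of Demri, Jurdzi\'nski, Lachish and Lazi\'c \cite{DJLL13};
see \cite[Section~3]{Sch16} for the formulation used here. The following
reduction uses non-vacuous binding to consume a resource, as does Schmitz's
lower bound for relevance logic \cite{Sch16}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take a name sort $N_i$ for each coordinate, a data sort $D_q$ for each state, a
constant of sort $D_{q_0}$, and one constructor for each rule:
\[
  \kw{inc}:N_i*D_{q'}\to D_q,\qquad
  \kw{dec}:[N_i]D_{q'}\to D_q,\qquad
  \kw{split}:D_{q'}*D_{q''}\to D_q .
\]
For each decrement rule, let $\mathcal R$ contain the pattern
$z=\kw{dec}\abs{x}{y}\AND x\fresh y$.

Write $|g|$ for the vector which counts the free names of $g$ by sort. By
induction, a derivation of $(q,v)$ gives an irreducible tree $g$ of sort $D_q$
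with $|g|=v$: use a new name at an increment, bind a free name at a decrement,
and use disjoint sets of names at a split. Conversely, an irreducible tree $g$
of sort $D_q$ gives a derivation of some $(q,v)$ with $v\ge|g|$, since every
binder in $g$ binds a name which is free in its body.

So a variable of sort $D_{q_1}$, with no constraints, is ground reducible iff
no $(q_1,v)$ is derivable. For closed reducibility, use a variable of a new
sort $D$ with constructors $\kw{top}:D_{q_1}\to D$ and
$\kw{new}_i:[N_i]D\to D$. This proves \TEXP-hardness. When no name sort is
used, both problems contain first-order ground reducibility, which is
\EXP-hard \cite{CJ03}. This gives the lower bound for each fixed $d$.
\end{proof}

Our proof depends on the fact that patterns can require a name to be absent,
but cannot require it to be free in an arbitrary subtree. This restriction is
essential.

\begin{thm}[Negated freshness]
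\label{thm:undec}
If patterns may also contain constraints $\neg(x\fresh y)$, then ground
reducibility and closed reducibility are undecidable with two name sorts.
\end{thm}
\begin{proof}
Take a two-counter machine which starts in state $q_0$ with both counters zero.
It is undecidable whether it reaches a given state $q_1$ \cite{Min67}. Use the
construction above, without splits. For a zero test on counter $i$, add a
constructor $\kw{zero}:D_{q'}\to D_q$. In addition to the patterns for
decrements, use
\[
  z=\kw{inc}(x,y)\AND\neg(x\fresh y)
  \qquad\text{and}\qquad
  z=\kw{zero}\,y\AND\neg(x\fresh y),
\]
where $x$ has sort $N_i$. In an irreducible tree, an increment now adds exactly
one free name, a decrement removes exactly one, and a zero test requires that
there be no free name of sort $N_i$. Hence an irreducible tree $g$ of sort
$D_q$ with $|g|=v$ exists iff the machine reaches $(q,v)$. Closed reducibility
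is handled as before.
\end{proof}

\subsection{Nominal and higher-order rewriting}

A rule of nominal rewriting \cite{FG07} has name constants, suspended
permutations and a freshness context, and it applies up to a permutation of its
names. By Section~\ref{sec:background}, the ground trees which it rewrites at
the root are those of an NPNAS pattern of polynomial size. So the upper bound
of Theorem~\ref{thm:main} covers nominal rewrite systems over a finite nominal
signature, with left-hand sides of data sort. We also obtain the classical
application of ground reducibility.

\begin{cor}[Sufficient completeness]
Declare some constructors to be \emph{defined symbols}. For a finite NPNAS
rewrite system with left-hand sides of data sort, in which every tree has a
normal form, it is decidable whether every tree rewrites to one without defined
symbols.
\end{cor}
\begin{proof}
This holds iff no irreducible tree contains a defined symbol, that is, iff
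$z=f\,y$ is ground reducible for every defined symbol $f$.
\end{proof}

Now consider simply typed $\lambda$-terms in long $\beta\eta$-normal form over
finitely many typed constants. Such a term is a \emph{higher-order pattern} if
each free variable is applied only to $\eta$-expansions of distinct bound
variables \cite{Mil91}. Its instances are the normal forms of its substitution
instances. In a \emph{pattern rewrite system} the left-hand sides are
higher-order patterns of base type, and a term is reducible if it has a subterm
which is an instance of one of them \cite{MN98}. We assume that the input is
written in long normal form with explicit types.

\begin{thm}[Higher-order ground reducibility]
\label{thm:hrs}
Given a finite pattern rewrite system and a higher-order pattern of base type,
it is \TEXP-complete to decide whether every closed instance of the pattern is
reducible.
\end{thm}
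\begin{proof}
Let $\mathcal T$ be the set of subexpressions of the types in the input. Every
bound variable in a closed normal term of base type has its type in
$\mathcal T$. Take a name sort $N_\tau$ for each $\tau\in\mathcal T$ and a data
sort $D_\iota$ for each base type $\iota$. For
$\tau=\tau_1\to\cdots\to\tau_r\to\iota$, put
$\tau^\circ=[N_{\tau_1}]\cdots[N_{\tau_r}]D_\iota$. A constant of type $\tau$
becomes a constructor $\tau_1^\circ*\cdots*\tau_r^\circ\to D_\iota$. For each
$\tau\in\mathcal T$ we also add
$\kw{var}_\tau:N_\tau*\tau_1^\circ*\cdots*\tau_r^\circ\to D_\iota$. The trees
of type $\tau^\circ$ are then exactly the normal terms of type $\tau$ whose
free variables have types in $\mathcal T$.

To translate a higher-order pattern, rename its bound variables apart and make
them name variables. A free variable $F$ of type $\tau$ becomes a variable of
type $\tau^\circ$. Constrain the name variables to be fresh for each other and
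for every such $F$. Replace each occurrence $F\,x_1\cdots x_r$ by a new
variable $y$, with the constraint $F=\abs{x_1}{\cdots\abs{x_r}{y}}$. As the
$x_i$ denote distinct names which are fresh for $F$, this says that $y$ is the
normal form of $F\,x_1\cdots x_r$. The resulting NPNAS pattern has polynomial
size and denotes the instances of the original. So the problem reduces to
closed reducibility.

For hardness, read the instance of closed reducibility built from a branching
vector addition system as a higher-order one. The $N_i$ become base types with
no constants, the type $[N_i]D'$ becomes $N_i\to D'$, and the left-hand sides
become $\kw{dec}(\lambda x.F)$.
\end{proof}

\section{Related and future work}
\label{sec:related}

The closest earlier results are the two which Theorem~\ref{thm:main} brings
together. One is the theorem of Comon and Jacquemard \cite{CJ03}, which is the
case $d=0$. It builds on \cite{Pla85,KNZ87} and on automata with disequality
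constraints \cite{DCC95}. The other is Schmitz's theorem that implicational
relevance logic is \TEXP-complete \cite{Sch16}. That problem is inhabitation in
the simply typed $\lambda I$-calculus, so it asks for a closed term which
avoids vacuous abstractions. The first result has non-linear patterns but no
binders, and the second has binders but no comparisons between subterms.
Theorem~\ref{thm:repair} is what allows both to be treated at once, and it has
no counterpart in either setting.

Lugiez \cite{Lug95} studies higher-order disunification using constraints on
the occurrence of bound variables. Momigliano and Pfenning \cite{MP03}
complement linear higher-order patterns in a $\lambda$-calculus with strict
functions. Both observe that the complement of a pattern may require a variable
to occur, which is the reason for our counters. Equational problems over
nominal terms are treated in \cite{AFNV21}. Unification with name variables is
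studied in \cite{SSK19}, and Lemma~\ref{lem:solved} is a variation on the
standard approach of guessing which names coincide. Kutz and Schmidt-Schau{\ss}
\cite{KS20} develop matching and a confluence test for rewriting with name
variables.

Several questions remain. Our procedure is designed for its worst-case bound,
and a practical version would have to discover registers on demand. We do not
know whether Theorem~\ref{thm:undec} holds with one name sort. We have also not
treated patterns with the permutation variables of equivariant unification
\cite{Che10}. Such a pattern can forbid two subtrees from being similar, and a
match of this kind cannot be destroyed merely by permuting the names of one
subtree. Finally, the whole first-order theory of reducibility predicates is
decidable for terms without binders \cite{DCC95}, and one may ask whether this
extends to NPNAS.

\section{Conclusion}
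\label{sec:conc}

We have shown that ground reducibility remains decidable when first-order
syntax is extended with binders, aliased names and freshness conditions. It is
\EXP-complete for a fixed number of name sorts and \TEXP-complete in general,
and the latter bound also holds for higher-order pattern rewriting. The reason
is that an NPNAS constraint can rename only boundedly many names. A subterm
with few free names can therefore be treated as first-order data, and one with
many can always be kept apart from its neighbours.

\end{document}
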